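\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\obs}{\text{obs}}
\newcommand{\new}{\text{new}}

\title{On the Coverage of Fisher Confidence Intervals under Heterogeneous Effects in Symmetric Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverting the Fisher randomization test (FRT) gives a confidence interval that is exact for a constant treatment effect. We ask what this interval covers in finite samples when the potential outcomes are arbitrary real numbers. Suppose the design is symmetric in the two arms and the statistic is the centered Horvitz-Thompson estimator, which is the difference in means when half the units are treated. We show that the interval of nominal level $1-2\alpha$ covers a nonrandom weighted average of the unit-level effects with probability at least $1-(2+\sqrt2)\alpha$, or $91.4\%$ for a $95\%$ interval. The constant is sharp for $\alpha\le1/7$. The target depends on the potential outcomes, the design and $\alpha$, and in general it cannot equal the sample average treatment effect. With coverage $1-4\alpha$, however, it can be chosen to differ from that effect by $O(\log(n/\alpha)/n)$ times the range of the unit-level effects in balanced completely randomized, Bernoulli and matched pairs experiments. Symmetric rerandomization with acceptance probability $p$ only adds $\log(1/p)$ to the logarithm. Similar results hold for misspecified linear effect models, including instrumental variables. A resampling version of the interval covers a nonrandom target, which we do not locate, for every design and every estimator.
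\end{abstract}

\section{Introduction}

The classical way to obtain an exact confidence interval from a randomized experiment is to invert the Fisher randomization test \cite{Fis35,Ros02}. One posits a constant effect, tests each candidate value against the randomization distribution, and reports the values that survive. The procedure needs no sampling model and adapts to any known design. Its weakness is the premise, since effects are rarely believed to be constant.

To state the issue, let unit $i=1,\dots,n$ have fixed real potential outcomes $Y_i(1),Y_i(0)$ \cite{Ney23}. The experiment assigns $A_i\in\{0,1\}$ and reveals $Y_i=Y_i(A_i)$. Write $\tau_i=Y_i(1)-Y_i(0)$ for the unit-level effects, $\tau_{\min}$ and $\tau_{\max}$ for their extremes, and $\tau=\frac1n\sum_i\tau_i$ for the sample average treatment effect. Fisher's interval inverts tests of
\begin{equation}\label{eq:null}
H_\theta:\ \tau_i=\theta,\qquad i=1,\dots,n.
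\end{equation}
When effects vary, every $H_\theta$ is false, and the usual justification says nothing.

Three partial answers are known. First, suitable FRTs are asymptotically valid for $\tau$ in designs that admit a central limit theorem \cite{Din17,WD21,CF22}. Second, Caughey, Dafoe, Li and Miratrix \cite{CDLM23} show that the lower limit is a valid bound for $\tau_{\max}$ and the upper limit for $\tau_{\min}$. The interval therefore tends to meet $[\tau_{\min},\tau_{\max}]$, though possibly at a different point for each assignment. Third, Sudijono, Dobriban and Tchetgen Tchetgen \cite{SDT26} prove that, for binary outcomes, the FRT is a finite-sample test of $\tau=0$ in three balanced designs, and is valid up to a factor of two in exchangeable designs. They give nonbinary counterexamples to exact validity, and they ask for general conditions and for results beyond binary outcomes. Other finite-sample intervals for $\tau$ use different procedures and need binary or bounded outcomes \cite{RH15,Zha26,SBF26,Fre26}. As in \cite{BS56}, a few unobserved outcomes can move $\tau$ arbitrarily far, so some concession is unavoidable.

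This paper leaves the interval unchanged and the outcomes unrestricted, and makes the concession in the target. In every design that is symmetric in the two arms, Fisher's interval based on the centered Horvitz-Thompson statistic covers one fixed weighted average of the $\tau_i$, with an error rate at most $1+1/\sqrt2$ times the nominal one. This factor is sharp. In the standard balanced designs, at twice the nominal error rate, the target can be chosen to differ from $\tau$ by the contribution of logarithmically many units. We extend these results to linear effect models, and we give a related interval for arbitrary designs and estimators. The proofs start from one observation: in a symmetric design, the FRT compares the observed experiment with an independent rerun using only the data that the two have in common.

\section{Main Results}

A \emph{table} is a list of real potential outcomes $(Y_i(1),Y_i(0))_{i=1}^n$. The assignment $A^\obs$ is drawn from a known design $\mathcal A$, which is the only source of randomness. As in \cite{SDT26}, the design is \emph{symmetric} if $A$ and $1_n-A$ have the same law. We use the centered Horvitz-Thompson statistic
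\begin{equation}\label{eq:cHT}
\hat\tau(A,Y)=\frac2n\sum_{i=1}^n(2A_i-1)(Y_i-y_0),
\end{equation}
where $y_0$ is any prespecified constant. It equals the difference in means when exactly half the units are treated.

To test $H_\theta$, draw $A^\new\sim\mathcal A$, impute the outcomes $Y_i+\theta(A_i^\new-A_i^\obs)$, and recompute the statistic to get $\hat\tau^\new_\theta$. The one-sided $p$-values and \emph{Fisher's interval} are
\[
p_\theta^+=\Prob_{A^\new}(\hat\tau_\theta^\new\ge\hat\tau^\obs),\qquad
p_\theta^-=\Prob_{A^\new}(\hat\tau_\theta^\new\le\hat\tau^\obs),\qquad
I_\alpha=\{\theta:\ p_\theta^+>\alpha,\ p_\theta^->\alpha\}.
\]
Throughout, $0<\alpha<1/2$ and the nominal coverage is $1-2\alpha$. Logarithms are natural unless a base is shown.

\paragraph{Symmetric Designs.}
The symmetric designs include balanced Bernoulli and complete randomization, matched pairs, and $1{:}1$ stratified and cluster randomization. They also include rerandomization, biased coins and minimization, provided the rule treats the arms alike and does not use outcomes. Our first result covers all of them.

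\begin{theorem}\label{thm:main}
For every symmetric design, every table and every $\alpha$, there is a nonrandom $\theta\in[\tau_{\min},\tau_{\max}]$ such that
\[
\Prob(\theta\in I_\alpha)\ge1-(2+\sqrt2)\alpha .
\]
For each $\alpha\le1/7$ the constant $2+\sqrt2$ cannot be reduced, even if $\theta$ may be any real number and the design treats exactly half the units.
\end{theorem}

Thus, over repeated randomizations of the same units, at least $91.4\%$ of the nominal $95\%$ intervals contain a common point. Heterogeneity can shift the interval away from $\tau$, but it cannot make the interval much too narrow for its own randomization variability. This is a substantive property. In an unbalanced design, Fisher's interval can miss every fixed number with probability close to one (Example \ref{ex:unbalanced}).

To see where the result comes from, put $B=1_n-A^\new$. By symmetry, $B$ is another draw from the design, and
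\begin{equation}\label{eq:overlap}
\hat\tau^\obs-\hat\tau_\theta^\new=\frac2n\sum_{i:\,A_i^\obs=B_i}\bigl\{2(2A_i^\obs-1)(Y_i-y_0)-\theta\bigr\}.
\end{equation}
The units in this sum would show the same outcomes had the experiment used $B$. So \eqref{eq:overlap} is unchanged when the two assignments exchange roles. If one large set of assignments rejected $\theta$ as too small and another rejected it as too large, they would disagree about the sign of the quantities that they share.

Describing randomization intervals through subsample estimates is classical \cite{Har69,Tri84}. Counting pairwise comparisons is the tournament method used for the jackknife+ \cite{BCRT21} and for generalized permutation tests \cite{RBCT23}. It was applied to the weak null in \cite[Theorem 4]{SDT26}, by pairing helped units with harmed units, and that proof is our starting point. Real outcomes admit no such pairing. We instead play the two tails of the test against each other.

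\paragraph{Location of the Target.}
How close the target is to $\tau$ depends on how much randomness the design retains. Fix a partition of the units into $J$ groups, each of size at most $\ell$. Say that $\mathcal A$ has \emph{deficit} $d\ge0$ if
\[
\mathcal A(a)\le e^d\mathcal A_0(a)\qquad\text{for all }a,
\]
for some design $\mathcal A_0$ that is invariant under switching the arms within any one group. The main cases are as follows.
\begin{itemize}
\item Balanced Bernoulli randomization has $d=0$ with $\ell=1$.
\item Balanced complete randomization has $d=\frac12\log(2n)$ with $\ell=1$, because $\binom n{n/2}\ge2^n/\sqrt{2n}$.
\item Matched pairs, $1{:}1$ permuted blocks, and clusters assigned by fair coins have $d=0$, with the pairs, blocks or clusters as groups.
\item Rerandomization \cite{MR12} with acceptance probability $p$ adds $\log(1/p)$ to $d$, whatever the balance criterion.
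\end{itemize}
Every symmetric design has $d=0$ for the trivial partition $J=1$. For $t\in\R^n$, let $\|t\|_{[k]}$ be the largest value of $\sum_i|t_i|$ over a union of at most $k$ groups. Set
\begin{equation}\label{eq:k}
k=\Bigl\lceil\tfrac52\bigl\{d+\log(4J^{3/2}/\alpha)\bigr\}\Bigr\rceil .
\end{equation}

\begin{theorem}\label{thm:location}
Suppose the design is symmetric and has deficit $d$. For every table and every $\alpha$, there is a nonrandom $\theta\in[\tau_{\min},\tau_{\max}]$ such that $\Prob(p_\theta^+\le\alpha)\le2\alpha$, $\Prob(p_\theta^-\le\alpha)\le2\alpha$, and
\begin{equation}\label{eq:location}
|\theta-\tau|\le\frac2n\bigl\|(\tau_i-\theta)_{i=1}^n\bigr\|_{[k]}\le\frac{2k\ell}{n}(\tau_{\max}-\tau_{\min}).
\end{equation}
In particular, $\Prob(\theta\in I_\alpha)\ge1-4\alpha$.
\end{theorem}

The bound involves only the heterogeneity of the effects. The outcomes themselves may have outliers of any size. The values of $\theta$ that satisfy the two probability bounds form a closed interval, and its point nearest to $\tau$ is a canonical choice of target. That point equals $\tau$ whenever both tests are already valid for $\tau$ up to a factor of two.

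If the effects are known to lie in an interval of length $\Delta$, then extending $I_\alpha$ by $2k\ell\Delta/n$ on each side covers $\tau$ itself with probability at least $1-4\alpha$. For rerandomization of a balanced completely randomized experiment, with $\alpha$ and $\Delta$ fixed, the extension is $o(n^{-1/2})$ as long as $\log(1/p)=o(\sqrt n)$. Unlike normal approximations for rerandomization \cite{WL22}, this requires no condition on the covariates.

The concessions in Theorem \ref{thm:location} are needed. Example \ref{ex:hidden} shows that the target must depend on $\alpha$ and that $k$ must be at least of order $d+\log(1/\alpha)$. So \eqref{eq:k} has the right order apart from the term $\log J$. Example \ref{ex:four} shows that $4\alpha$ cannot be replaced by a smaller multiple of $\alpha$ for targets this close to $\tau$.

\paragraph{Linear Effect Models.}
The FRT is also inverted over richer sharp nulls. Suppose that a vector $X_i(A_i)\in\R^q$ is observed along with $Y_i$, and consider the model
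\[
Y_i(1)-Y_i(0)=\beta^\top\{X_i(1)-X_i(0)\},\qquad i=1,\dots,n.
\]
If $X_i(a)$ is the dose received under assignment $a$, this is the instrumental variables model of \cite{IR05}. If $X_i(a)=(a-\frac12)x_i$ for covariates $x_i$, it is linear effect modification \cite{DFM19}.

We use homogeneous coordinates, since a weak instrument can send $\beta$ to infinity. For a unit vector $\gamma=(\gamma_0,\gamma_1)\in\R\times\R^q$ and prespecified weights $z_{ij}$, define
\[
R_{ij}(a)=z_{ij}\{\gamma_0Y_i(a)-\gamma_1^\top X_i(a)\},\qquad t_{ij}(\gamma)=R_{ij}(1)-R_{ij}(0),\qquad j=1,\dots,q.
\]
Let $p^+_{\gamma,j}$ and $p^-_{\gamma,j}$ be the one-sided FRT $p$-values for the statistic $\sum_i(2A_i-1)R_{ij}$, with the observed $R_{ij}=R_{ij}(A_i^\obs)$ held fixed. When $\gamma_0\ne0$, these test the model at $\beta=\gamma_1/\gamma_0$.

\begin{theorem}\label{thm:models}
Suppose the design is symmetric and has deficit $d$. For arbitrary $Y_i(a)$ and $X_i(a)$ and every $\alpha$, there is a nonrandom unit vector $\gamma$ such that, for all $j\le q$, we have $\Prob(p^+_{\gamma,j}\le\alpha)\le2\alpha$, $\Prob(p^-_{\gamma,j}\le\alpha)\le2\alpha$, and
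\begin{equation}\label{eq:moments}
\Bigl|\sum_{i=1}^nt_{ij}(\gamma)\Bigr|\le2\bigl\|(t_{ij}(\gamma))_{i=1}^n\bigr\|_{[k]} .
\end{equation}
If no unit vector with $\gamma_0=0$ satisfies \eqref{eq:moments} for all $j$, then $\beta=\gamma_1/\gamma_0$ is finite, and the set of parameters accepted by all $2q$ tests covers it with probability at least $1-4q\alpha$.
\end{theorem}

With right-hand side zero, the conditions \eqref{eq:moments} are the moment equations of a familiar average estimand. For instrumental variables with $q=1$ and $z_{i1}=1$, they define the effect ratio \cite{BSLR10}. For effect modification with $z_{ij}=x_{ij}$, they define the least squares projection of $\tau_i$ on $x_i$. So Fisher's confidence set covers a parameter that solves these equations up to the contribution of $k$ groups, however wrong the model is. With a binary dose, $\beta$ is finite once compliers outnumber defiers by more than $2k\ell$. The theorem is a finite-sample counterpart of inference on pseudo-true parameters \cite{Whi82}.

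\paragraph{Other Designs and Estimators.}
For general designs we can turn \eqref{eq:overlap} into a definition. Let $\mathcal A$ be any known distribution on a finite set of assignments. Suppose the outcome of unit $i$ is a fixed function of a known exposure $e_i(A)$. The exposure may be the unit's own treatment, among any number of arms, or may allow for interference \cite{AS17}. For an independent draw $B\sim\mathcal A$, the \emph{shared data} are
\[
D(A^\obs,B)=\bigl\{(i,e_i(A^\obs),Y_i):\ e_i(A^\obs)=e_i(B)\bigr\}.
\]
Let $T$ be any prespecified real-valued function of such a data set, the empty one included. It could be a difference of quantiles, a hazard ratio, or the output of a fitted machine learning model. Define
\[
I_\alpha^T=\bigl\{\theta:\ \Prob_B\{T(D(A^\obs,B))\le\theta\}>\alpha,\ \ \Prob_B\{T(D(A^\obs,B))\ge\theta\}>\alpha\bigr\}.
\]

\begin{theorem}\label{thm:general}
For every such design, estimator and set of potential outcomes, and every $\alpha$, there is a nonrandom $\theta$ with $\Prob(\theta\in I_\alpha^T)\ge1-(2+\sqrt2)\alpha$.
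\end{theorem}

By \eqref{eq:overlap}, Fisher's interval in a symmetric design is a special case, apart from the convention for an empty overlap. Generic intervals such as the HulC \cite{KBW24} cover a specified parameter, given independent data splits and a bound on median bias. Theorem \ref{thm:general} needs neither condition, and it does not locate $\theta$. It guarantees that the interval accounts for randomization variability, and leaves the bias of $T$ as a separate question.

\section{Discussion}

In symmetric designs, Fisher's interval keeps a finite-sample interpretation when its premise fails. Heterogeneity costs a small constant factor in the error rate and, in the standard designs, a shift of the target by the contribution of a few units.

Several questions remain. Our FRT results concern linear statistics, and we do not know whether they extend to rank or studentized statistics. The design that attains $2+\sqrt2$ is artificial, so a smaller constant may hold under Bernoulli or complete randomization. Finally, Theorem \ref{thm:main} applies to biased coins and minimization, but these designs may have a large deficit, in which case Theorem \ref{thm:location} says little. Locating the target there seems to need a different measure of randomness.

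\appendix

\section{Proofs}

Below, $A$ and $B$ are independent draws from the design. A \emph{kernel} is a real function of two assignments with $K(a,b)=K(b,a)$. Its $p$-values are
\[
p^+(a)=\Prob\{K(a,B)\le0\},\qquad p^-(a)=\Prob\{K(a,B)\ge0\},
\]
and $\Prob(p^\pm\le\alpha)$ refers to $p^\pm(A)$. All four theorems use the following proposition, which holds for any design on a finite set.

\begin{proposition}\label{prop:tournament}
(i) For any kernel, $\Prob(p^+\le\alpha)$ and $\Prob(p^-\le\alpha)$ cannot both exceed $2\alpha$.

(ii) Let $(K_\theta)_{\theta\in\R}$ be kernels that are continuous and nonincreasing in $\theta$. Suppose $\theta_0\le\theta_1$ satisfy $\Prob(p^-_{\theta_0}\le\alpha)\le\alpha$ and $\Prob(p^+_{\theta_1}\le\alpha)\le\alpha$. Then for some $\theta\in[\theta_0,\theta_1]$,
\[
\Prob(p^+_\theta\le\alpha)+\Prob(p^-_\theta\le\alpha)\le(2+\sqrt2)\alpha .
\]
\end{proposition}

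\begin{proof}
(i) Let $S^\pm=\{a:p^\pm(a)\le\alpha\}$, with probabilities $s^\pm$. Every pair has $K(a,b)\le0$ or $K(b,a)\ge0$. Hence
\[
s^+s^-\le\Prob\{A\in S^+,K(A,B)\le0\}+\Prob\{B\in S^-,K(B,A)\ge0\}\le\alpha s^++\alpha s^- .
\]
This fails if both $s^+$ and $s^-$ exceed $2\alpha$.

(ii) By continuity and monotonicity, there are $L(a),U(a)\in[-\infty,\infty]$ such that, for real $\theta$,
\[
p_\theta^+(a)\le\alpha\iff\theta<L(a),\qquad p_\theta^-(a)\le\alpha\iff\theta>U(a).
\]
Define
\begin{align*}
E^+(a)&=\{b:K_\theta(a,b)\le0\text{ for some }\theta<L(a)\},\\
E^-(b)&=\{a:K_\theta(b,a)\ge0\text{ for some }\theta>U(b)\}.
\end{align*}
Each is a nested union of sets of probability at most $\alpha$, so each has probability at most $\alpha$. If $U(b)<L(a)$, choosing $\theta$ between them shows that $b\in E^+(a)$ or $a\in E^-(b)$.

Write $A=a(x)$ and $B=b(y)$ with $x,y$ independent and uniform on $(0,1)$. Order the assignments so that $L(a(x))$ is nonincreasing in $x$ and $U(b(y))$ is nondecreasing in $y$. For every $v\le1$, the previous paragraph gives
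\begin{equation}\label{eq:area}
\operatorname{area}\bigl\{(x,y)\in(0,v)^2:\ U(b(y))<L(a(x))\bigr\}\le2\alpha v .
\end{equation}

Suppose the conclusion is false. The function $\Prob(L>\theta)+\Prob(U<\theta)$ takes finitely many values. So there is $\alpha'>\alpha$ such that it exceeds $c=(2+\sqrt2)\alpha'$ throughout $[\theta_0,\theta_1]$. Put $v=c-\alpha'=(1+\sqrt2)\alpha'$. Evaluating the function at $\theta_0$ gives $c<1+\alpha$, so $v<1$.

Take $x,y<v$ with $x+y=c$. Then $x,y>\alpha$, and the hypotheses on $\theta_0,\theta_1$ give $L(a(x))\le\theta_1$ and $U(b(y))\ge\theta_0$. If $L(a(x))\le U(b(y))$, some $\theta\in[\theta_0,\theta_1]$ lies weakly between these two values. That $\theta$ has $\Prob(L>\theta)+\Prob(U<\theta)\le x+y=c$, which is impossible. Therefore $U(b(y))<L(a(x))$.

Since $2v>c$, monotonicity extends this inequality to all $(x,y)\in(0,v)^2$ with $x+y\le c$. That region has area
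\[
v^2-\tfrac12(2v-c)^2=(2+2\sqrt2)\alpha'^2=2\alpha'v,
\]
contradicting \eqref{eq:area}.
\end{proof}

For two-arm designs we now code assignments by signs, with $+1$ for treatment and $-1$ for control. For $t,u\in\R^n$, define the kernel
\begin{equation}\label{eq:kernel}
K(a,b)=\sum_{i:\,a_i=b_i}(t_i+a_iu_i),
\end{equation}
and put $M(a)=\sum_iu_ia_i$ and $N(a,b)=\sum_it_ia_ib_i$. Replacing $(t,u)$ by $(-t,-u)$ interchanges $p^+$ and $p^-$.

\begin{lemma}\label{lem:kernel}
Let the design be symmetric. Let $R_i(1),R_i(0)$ be responses under treatment and control, and set $t_i=R_i(1)-R_i(0)$ and $u_i=R_i(1)+R_i(0)$. The FRT for the statistic $\sum_ia_iR_i$, with the observed $R_i$ held fixed, has the $p$-values of the kernel \eqref{eq:kernel}. Moreover,
\begin{equation}\label{eq:lower}
p^+(a)\ge\Prob\Bigl\{M(B)\ge M(a),\ N(a,B)\ge\sum_it_i\Bigr\}.
\end{equation}
If $t_i\le0$ for all $i$, then $\Prob(p^+\le\alpha)\le\alpha$.
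\end{lemma}

\begin{proof}
Under assignment $a$, the observed response satisfies $2a_iR_i=t_i+a_iu_i$. So $\sum_i(a_i-a_i')R_i=K(a,-a')$ for any $a'$. Since $-A^\new$ has law $\mathcal A$, the first claim follows. Next,
\[
2K(a,-b)=\sum_it_i-N(a,b)+M(a)-M(b),
\]
which gives \eqref{eq:lower}. If all $t_i\le0$, then $N\ge\sum_it_i$ always. In that case $p^+(a)\ge\Prob\{M(B)\ge M(a)\}$, and the right-hand side is a valid $p$-value.
\end{proof}

The last claim is the bounded null result of \cite{CDLM23} for this statistic. The test of $H_\theta$ corresponds to $R_i(1)=Y_i(1)-y_0-\theta/2$ and $R_i(0)=Y_i(0)-y_0+\theta/2$, that is, to
\begin{equation}\label{eq:tu}
t_i=\tau_i-\theta,\qquad u_i=Y_i(1)+Y_i(0)-2y_0 .
\end{equation}

\subsection{Proofs for Symmetric Designs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The kernel given by \eqref{eq:kernel} and \eqref{eq:tu} is continuous and nonincreasing in $\theta$. By Lemma \ref{lem:kernel}, Proposition \ref{prop:tournament}(ii) applies with $\theta_0=\tau_{\min}$ and $\theta_1=\tau_{\max}$. This proves the coverage bound.

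For sharpness, let $r$ be large and put $h=\lfloor2r\alpha\rfloor-1$ and $m=\lfloor(2+\sqrt2)h\rfloor$. Then $m\le r$, because $\alpha\le1/7$. Take the symmetric $m\times m$ matrix $Q$ from Lemma \ref{lem:matrix} below, and pad it with zeros to size $r\times r$.

Index the units by $\omega\in\{\pm1\}^r$. Let $a^j$ be the assignment $a^j_\omega=\omega_j$, and let the design be uniform on $\{\pm a^1,\dots,\pm a^r\}$. It is symmetric and treats exactly half the units. Choose the table so that
\[
\tau_\omega=-\sum_{j<l}Q_{jl}\,\omega_j\omega_l,\qquad u_\omega=\sum_jc_j\omega_j,\qquad c_j=m\one\{j\le m\}.
\]
For $b\ne-a$, the sign of $K_\theta(a,b)$ is that of $\kappa(a,b)-\theta$, where $\kappa(a,b)$ is the average of $\tau_\omega+a_\omega u_\omega$ over the units on which $a$ and $b$ agree. For signs $\epsilon,\epsilon'$ and $j\ne l$, averaging over $\{\omega:\omega_j\omega_l=\epsilon\epsilon'\}$ gives
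\[
\kappa(\epsilon a^j,\epsilon'a^l)=\epsilon c_j+\epsilon'c_l-\epsilon\epsilon'Q_{jl}.
\]
Also $\kappa(\epsilon a^j,\epsilon a^j)=\epsilon c_j$.

Fix $j\le m$. We have $\kappa(a^j,-a^l)=Q_{jl}$ for $l\le m$ with $l\ne j$, and $\kappa(a^j,b)\ge m$ for every other $b\ne-a^j$. So if $\theta<j$, at most $h+1$ assignments $b$ have $K_\theta(a^j,b)\le0$, counting $b=-a^j$. Hence $p_\theta^+(a^j)\le(h+1)/(2r)\le\alpha$.

Likewise, $\kappa(-a^j,a^l)=Q_{jl}$ for $l\le m$ with $l\ne j$, and $\kappa(-a^j,b)<0$ for every other $b\ne a^j$. So $p_\theta^-(-a^j)\le\alpha$ whenever $\theta>j$.

Thus, for any real $\theta$ and each $j\le m$ with $j\ne\theta$, one of the assignments $\pm a^j$ produces an interval that misses $\theta$. It follows that $\Prob(\theta\notin I_\alpha)\ge(m-1)/(2r)$ for all $\theta$. This bound tends to $(2+\sqrt2)\alpha$ as $r\to\infty$.
\end{proof}

\begin{lemma}\label{lem:matrix}
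Let $m,h$ be positive integers with $m\le(2+\sqrt2)h$. There is a symmetric $m\times m$ matrix with $Q_{jl}\in\{j,l\}$ such that each row $j$ has at most $h$ entries above $j$ and at most $h$ entries below $j$.
\end{lemma}

\begin{proof}
Give each index $h$ upper slots and $h$ lower slots. We match each pair $j<l$ to its own slot. The slot is either an upper slot of $j$, in which case we set $Q_{jl}=l$, or a lower slot of $l$, in which case we set $Q_{jl}=j$. Any such matching gives the required matrix.

We check the condition of Hall's marriage theorem. Consider a nonempty family of pairs. Let $F$ and $G$ be its sets of smaller and larger elements, and let $w=|F|+|G|$. The family can use $hw$ slots. Since $|F\cap G|\ge(w-m)_+$, and no $(j,l)\in(F\cap G)^2$ with $j\ge l$ belongs to the family, its size is at most
\[
\tfrac14w^2-\tfrac12(w-m)_+^2 .
\]
For $w\le m$ this is at most $mw/4\le hw$. For $w>m$ it equals
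\[
w\Bigl(m-\frac w4-\frac{m^2}{2w}\Bigr)\le wm\Bigl(1-\frac1{\sqrt2}\Bigr)\le hw .\qedhere
\]
\end{proof}

\subsection{Proofs for the Location of the Target}

In view of \eqref{eq:lower}, we want to show that the sign of $N(A,B)$ is hard to bias by restricting $A$ and $B$ separately. The reason is that the coordinatewise product of two independent sign vectors is much closer to uniform than either factor. We make this precise with a sequential coupling in the style of Marton \cite{Mar86}.

\begin{lemma}\label{lem:product}
Let $\xi,\xi'$ be independent random elements of $\{\pm1\}^J$, with mass functions bounded by $C2^{-J}$ and $C'2^{-J}$. There is a uniform $V\in\{\pm1\}^J$, on an enlarged probability space, such that $H=\#\{j:V_j\ne\xi_j\xi_j'\}$ satisfies $\E(3/2)^H\le\sqrt{CC'}$.
\end{lemma}

\begin{proof}
Reveal the coordinates in order. Given the past, $\xi_j$ and $\xi_j'$ are independent, with means $m_j=\E[\xi_j\mid\xi_{<j}]$ and $m_j'=\E[\xi'_j\mid\xi'_{<j}]$. Put $\rho_j=|m_jm_j'|$. If $\xi_j\xi_j'$ has the sign of $m_jm_j'$, use fresh randomness to set $V_j=-\xi_j\xi_j'$ with probability $\rho_j/(1+\rho_j)$. In all other cases set $V_j=\xi_j\xi_j'$. Then $V_j$ is a fair sign given the past, so $V$ is uniform.

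We claim that
\[
Z_j=(3/2)^{\one\{V_j\ne\xi_j\xi_j'\}}(1+m_j\xi_j)^{-1/2}(1+m_j'\xi_j')^{-1/2}
\]
has conditional mean at most one. Drop the index and, by changing signs, assume $m,m'\ge0$. With $\varphi(m)=(\sqrt{1+m}+\sqrt{1-m})/2$, the conditional mean is
\[
\varphi(m)\varphi(m')+\frac12\cdot\frac{\rho}{1+\rho}\cdot\frac{\sqrt{(1+m)(1+m')}+\sqrt{(1-m)(1-m')}}4 .
\]
Since $\varphi(m)^2\le1-m^2/4$, the first term is at most $1-(m^2+m'^2)/8\le1-\rho/4$. The two square roots sum to at most $2$, so the second term is at most $\rho/4$. This proves the claim.

Therefore $\E\prod_jZ_j\le1$. The product $\prod_j(1+m_j\xi_j)$ is $2^J$ times the mass function at $\xi$, so it is at most $C$. The analogous product for $\xi'$ is at most $C'$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:rectangle}
Let the design have deficit $d$, and let $f,g$ take values in $[0,1]$, with $\E f(A)=x$ and $\E g(B)=y$. For every $t\in\R^n$ and every integer $k\ge1$,
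\[
\E\Bigl[f(A)g(B)\one\bigl\{N(A,B)\ge-2\|t\|_{[k]}\bigr\}\Bigr]\ge\Bigl(\frac12+\frac1{2J}\Bigr)xy-e^d\Bigl(\frac23\Bigr)^k\sqrt{xy}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\mathcal A=\mathcal A_0$ and $d=0$. In general, multiply $f$ and $g$ by $e^{-d}\mathcal A/\mathcal A_0\in[0,1]$, apply that case under $\mathcal A_0$, and multiply the result by $e^{2d}$.

Condition on the orbits of $A$ and $B$ under switching arms within groups. Fix representatives $a^0,b^0$ of the two orbits. Then $A_i=a_i^0\xi_j$ and $B_i=b_i^0\xi_j'$ for $i$ in group $j$, where $\xi,\xi'$ are independent and uniform on $\{\pm1\}^J$. Hence
\[
N(A,B)=\sum_jw_j\xi_j\xi_j',\qquad w_j=\sum_{i\text{ in group }j}t_ia_i^0b_i^0 .
\]

Let $W(v)=\sum_jw_jv_j$. Let $E$ be the set of $v\in\{\pm1\}^J$ within one sign change of $\{W\ge0\}$. We show that a uniform $V$ lies in $E$ with probability at least $\frac12+\frac1{2J}$. Put $\pi=\Prob\{W(V)<0\}\le1/2$. Move from $V$ to $-V$ by changing one coordinate at a time, in a fixed order, so that each point of the path is uniform. If $W(V)<0$, then one of the first $J$ points lies in $E\cap\{W<0\}$. This set therefore has probability at least $\pi/J$, and
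\[
\Prob(V\in E)\ge1-\pi+\frac\pi J\ge\frac12+\frac1{2J}.
\]

Let $\bar f$ and $\bar g$ be the conditional means of $f(A)$ and $g(B)$ given the orbits. If both are positive, reweight the laws of $\xi$ and $\xi'$ by $f/\bar f$ and $g/\bar g$. Apply Lemma \ref{lem:product} with $C=1/\bar f$ and $C'=1/\bar g$. On the event $\{V\in E,\ H<k\}$, the vector $(\xi_j\xi_j')_j$ is within $k$ sign changes of $\{W\ge0\}$, so $N\ge-2\|t\|_{[k]}$. By Markov's inequality, the conditional version of the expectation in the lemma is at least
\[
\Bigl(\frac12+\frac1{2J}\Bigr)\bar f\bar g-\Bigl(\frac23\Bigr)^k\sqrt{\bar f\bar g}.
\]
This also holds when $\bar f\bar g=0$. Now average over the orbits. Independence gives $\E[\bar f\bar g]=xy$, and Jensen's inequality gives $\E(\bar f\bar g)^{1/2}\le\sqrt{xy}$.
\end{proof}

\begin{proposition}\label{prop:margin}
Let the design be symmetric with deficit $d$, and let $k$ be given by \eqref{eq:k}. If $\sum_it_i\le-2\|t\|_{[k]}$, then for every $u$ the kernel \eqref{eq:kernel} has $\Prob(p^+\le\alpha)\le2\alpha$.
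\end{proposition}

\begin{proof}
Let $S=\{a:p^+(a)\le\alpha\}$ have probability $s>0$. Order $S$ by increasing $M$. Write $\one_S=f+g$ with $f,g\ge0$, where $f$ takes the initial part of $S$ and at most one assignment is shared between $f$ and $g$. Choose the split so that
\[
x=\E f(A)=\frac{s}{2J+2},\qquad y=\E g(B)=\frac{(2J+1)s}{2J+2}.
\]
Then $f(a)g(b)>0$ implies $M(b)\ge M(a)$.

Because $\frac52\log\frac32>1$, the choice \eqref{eq:k} gives $e^d(2/3)^k\le\alpha/(4J^{3/2})$. By \eqref{eq:lower} and Lemma \ref{lem:rectangle},
\begin{align*}
\alpha x\ge\E[f(A)p^+(A)]&\ge\E\Bigl[f(A)g(B)\one\Bigl\{N(A,B)\ge\sum_it_i\Bigr\}\Bigr]\\
&\ge\frac{J+1}{2J}\,xy-\frac{\alpha}{4J^{3/2}}\sqrt{xy}.
\end{align*}
Dividing by $x$ yields
\[
\Bigl(1+\frac1{2J}\Bigr)\frac s2\le\alpha\Bigl(1+\frac{\sqrt{2J+1}}{4J^{3/2}}\Bigr)\le\alpha\Bigl(1+\frac1{2J}\Bigr).\qedhere
\]
\end{proof}

Call a pair $(t,u)\in\R^{2n}$ \emph{high} if $\Prob(p^+\le\alpha)>2\alpha$ or $\sum_it_i>2\|t\|_{[k]}$. Call it \emph{low} if $(-t,-u)$ is high. A pair that is neither high nor low satisfies both bounds $\Prob(p^\pm\le\alpha)\le2\alpha$, and also $|\sum_it_i|\le2\|t\|_{[k]}$.

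\begin{lemma}\label{lem:open}
Under a symmetric design with deficit $d$, and with $k$ given by \eqref{eq:k}, the high pairs and the low pairs form disjoint open sets.
\end{lemma}

\begin{proof}
Each strict inequality $K(a,b)>0$ persists under small changes of $(t,u)$, and there are finitely many of them. So small changes cannot increase any $p^+(a)$. Together with continuity of $\|t\|_{[k]}$, this gives openness.

For disjointness there are four cases. The two rejection probabilities cannot both exceed $2\alpha$, by Proposition \ref{prop:tournament}(i). The inequalities $\Prob(p^+\le\alpha)>2\alpha$ and $\sum_it_i<-2\|t\|_{[k]}$ are incompatible by Proposition \ref{prop:margin}. The same holds with all signs reversed. Finally, $\sum_it_i$ cannot be both positive and negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:location}]
Consider the pairs \eqref{eq:tu} as $\theta$ ranges over $[\tau_{\min},\tau_{\max}]$. By Lemma \ref{lem:kernel}, the pair at $\tau_{\max}$ is not high and the pair at $\tau_{\min}$ is not low. The interval is connected, so Lemma \ref{lem:open} gives a $\theta$ whose pair is neither high nor low. Since $\sum_it_i=n(\tau-\theta)$, this proves the probability bounds and the first inequality in \eqref{eq:location}. The second inequality holds because $k$ groups contain at most $k\ell$ units and $|\tau_i-\theta|\le\tau_{\max}-\tau_{\min}$.
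\end{proof}

\subsection{Proofs for Linear Effect Models}

We use the Borsuk--Ulam theorem \cite{Mat03}: every continuous odd map from the unit sphere of $\R^{q+1}$ to $\R^q$ has a zero.

\begin{proof}[Proof of Theorem \ref{thm:models}]
By Lemma \ref{lem:kernel}, the $j$th test at $\gamma$ corresponds to a pair $(t,u)$ that is linear in $\gamma$. Let $G_j$ be the set of unit vectors at which this pair is high. The pair is then low exactly on $-G_j$. By Lemma \ref{lem:open}, $G_j$ and $-G_j$ are disjoint and open in the sphere. In particular, the complement $G_j^c$ in the sphere is closed and nonempty.

The map with coordinates
\[
F_j(\gamma)=\operatorname{dist}(\gamma,G_j^c)-\operatorname{dist}(-\gamma,G_j^c)
\]
is continuous and odd, so it vanishes at some $\gamma$. For each $j$, at most one of the two distances is positive, so both are zero. Thus none of the $q$ pairs at $\gamma$ is high or low, which proves the first claim.

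Under the additional condition, $\gamma_0\ne0$. Rescaling $\gamma$ by $1/\gamma_0$ at most interchanges the two tails of each test. A union bound over the $2q$ tests completes the proof.
\end{proof}

\subsection{Proofs for Other Designs and Estimators}

\begin{proof}[Proof of Theorem \ref{thm:general}]
A unit with the same exposure under $a$ and $b$ has the same outcome under both. So $D(a,b)=D(b,a)$, and $K_\theta(a,b)=T(D(a,b))-\theta$ is a kernel. Let $\theta_0$ and $\theta_1$ be the smallest and largest values of $T(D(a,b))$. Then $p^-_{\theta_0}=p^+_{\theta_1}=1$ identically, and Proposition \ref{prop:tournament}(ii) applies.
\end{proof}

\subsection{Limits of the Guarantees}

We take $y_0=0$ in all three examples.

\begin{example}[Symmetry cannot be dropped]\label{ex:unbalanced}
Treat one of $n\ge1/\alpha$ units, chosen uniformly, and use the difference in means. Let $Y_i(1)=i$ and $Y_i(0)=0$. If unit $i$ is treated, every other reassignment changes the statistic by $(\theta-i)n/(n-1)$. So $p_\theta^+=1/n$ for $\theta<i$, and $p_\theta^-=1/n$ for $\theta>i$. Fisher's interval is $\{i\}$, and no fixed number is covered with probability above $1/n$. This is an extreme form of the known effect of unequal variances in unbalanced designs \cite{GMC96}.
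\end{example}

\begin{example}[The target cannot be $\tau$]\label{ex:hidden}
Let the first $c$ units share one fair coin, and give every other unit its own. With singleton groups, the deficit is $d=(c-1)\log2$. Let the first $c+j$ units have outcomes $(1,0)$ and the rest $(0,0)$, with $n$ large.

With probability $2^{-j-1}$, the first $c+j$ units are all controls and every observed outcome is zero. On this event, $K_\theta(a,b)$ is $-\theta$ times the size of the overlap, so $I_\alpha=\{0\}$.

For $\alpha<1/8$, take $j=\lceil\log_2(1/\alpha)\rceil-4$, so that $2^{-j-1}>4\alpha$. The only number that can be covered with probability at least $1-4\alpha$ is then $\theta=0$, whereas $\tau=(c+j)/n$. So \eqref{eq:location} can hold only if
\[
2k\ge c+j\ge\frac d{\log2}+\log_2(1/\alpha)-3 .
\]

Now take $c=1$, which is the Bernoulli design. Here $p_0^+=2^{-G}$, where $G\sim\operatorname{Bin}(j+1,1/2)$ counts the treated units among the first $j+1$. At any fixed level $\alpha'$, the value $0$ is rejected with probability tending to one as $j\to\infty$. Hence no single target can serve all levels.
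\end{example}

\begin{example}[The factor two near $\tau$]\label{ex:four}
This example pushes the nonbinary counterexample of \cite{SDT26} to its limit. Use the balanced Bernoulli design. Let $m$ units have outcomes $(n,n)$, and divide the rest equally between $(\frac12,-\frac12)$ and $(-\frac12,\frac12)$. Then $\tau=0$. Let $n\to\infty$ with $m$ fixed and $\theta=o(n^{-1/2})$.

Suppose the first $m$ units are all treated. Then $K_\theta(a,B)\le0$ requires the overlap to avoid them, which has probability $2^{-m}$. Given this, $K_\theta(a,B)\le0$ has probability tending to $1/2$, by the central limit theorem. So $p_\theta^+\to2^{-m-1}$. In the same way, $p_\theta^-\to2^{-m-1}$ when the first $m$ units are all controls.

For any $\alpha>2^{-m-1}$, the interval therefore misses $\theta$ with probability at least $2^{1-m}$ for all large $n$. The ratio of this bound to $\alpha$ tends to $4$ as $\alpha\downarrow2^{-m-1}$.
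\end{example}

\end{document}
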